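# Reputation-Based Information-Sharing Can Leave Two Adaptive Agents with an Error That Does Not Vanish with the Step-Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, van der Schaar, and Sayed introduced a reputation protocol in which an agent transmits its estimate when its predicted benefit exceeds a threshold. Under modeling approximations, they concluded that the steady-state error and the cooperation rate are both $O(\mu)$, where $\mu$ is the step-size. We determine what can be guaranteed without these approximations, for the exact-benefit version of the protocol that they analyze. For any discount and smoothing factors, and any reputation floor of at most $1/4$, we construct a two-agent network that does not depend on $\mu$. As $\mu\to0$, its time-averaged error stays bounded away from zero and the time-averaged cooperation rate of one agent tends to one. Its public cost exceeds the costs of both never sharing and always sharing. The network has bounded, skewed data, unequal covariance matrices, and unequal communication costs. An $O(1)$ error bound holds for every network, so this is the exact worst-case order. We also show that both $O(\mu)$ conclusions hold if all agents refresh their benefit values together once every $\lfloor1/\mu\rfloor$ iterations.

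## I. Introduction

Diffusion strategies let a group of agents learn a common parameter from streaming data. Their basic guarantee is that a small step-size $\mu$ gives a steady-state mean-square error of order $\mu$. The guarantee survives random link failures and changing topologies when these events are independent of the data [3]. Self-interested agents break this independence, because they decide whether to transmit by examining their own estimates.

The works [1], [2] study such agents and use reputation scores to encourage cooperation. The rule in [1] is a threshold test on the benefit of sharing. Three conclusions are drawn about it:

- The steady-state error is $O(\mu)$.
- An agent with communication cost $c_k$ transmits with probability $O(\mu)/c_k$.
- With a common cost above a level of order $\mu$, the protocol has a lower public cost than unconditional sharing.

The last two conclusions are deduced from the first. The first relies on stated approximations, notably the replacement of the random benefit by its mean near the threshold. In this article we ask whether these approximations can be removed. We show that they cannot: all three conclusions can fail for two agents estimating a two-dimensional vector.

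Other forms of state-dependent communication have been examined before. The event-based strategy of [4] reuses the last transmitted estimate, and its error is bounded in terms of the triggering threshold. The method of [6] averages the estimates that disagree most and converges under diminishing step-sizes. The closest negative result that we know is [5, Prop. 1], where two agents using a constant step-size diverge. Those agents have conflicting objectives and eventually stop communicating. Our agents have the same minimizer, and each would attain an $O(\mu)$ error alone. Their error is sustained by their communication.

The difficulty is that neither the rule nor the network may be tuned to $\mu$. With fixed positive costs, all agents are silent in a fixed neighborhood of the target, and they stay there for an exponentially long time. A counterexample therefore needs a second operating region that lasts exponentially longer. We obtain one by combining two effects. The updates of one agent press the estimates against the threshold surface of the other, as in sliding motion [7], [8]. At that surface, the sharing rule turns zero-mean noise into a drift, as in a ratchet [9]. The proofs use exponential drift bounds in the style of [10], and the comparison of entry and exit probabilities that is standard in metastability [11].

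Sec. II reviews the protocol, and Sec. III constructs the network. Sec. IV proves the lower bounds and gives a modification that restores the $O(\mu)$ guarantees.

**Notation:** All data are real. Regressors are row vectors, $\|w\|_R^2=w^{\mathsf T}Rw$, and $y^+=\max\{y,0\}$. For a scalar random variable, $\|m\|_{L^2}=(\mathbb Em^2)^{1/2}$. A prime marks the value of a variable after one iteration. We write $\underline{\rm av}\,f_i$ and $\overline{\rm av}\,f_i$ for the lower and upper limits of $I^{-1}\sum_{i<I}f_i$. Constants in $O(\cdot)$ never depend on $\mu$.

## II. System Model

### A. Diffusion Strategy and Reputation Protocol

Each of $N$ agents observes $d_k(i)=u_{k,i}w^o+v_k(i)$. All regressors and noise samples are mutually independent, have zero mean, and are identically distributed over time. The regressors have finite fourth moments and covariance matrices $R_k>0$. The noise variances are $\sigma_k^2<\infty$.

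At each iteration, neighbors are paired at random, independently of the data and of the past. The error $\tilde w_{k,i}=w^o-w_{k,i}$ is first adapted:

$$\tilde\psi_{k,i}=\tilde w_{k,i-1}-\mu u_{k,i}^{\mathsf T}\big(u_{k,i}\tilde w_{k,i-1}+v_k(i)\big).\tag{1}$$

If the partner $\ell$ of agent $k$ shares, which we write as $a_{\ell k}(i)=1$, then $\tilde w_{k,i}=\alpha_k\tilde\psi_{k,i}+(1-\alpha_k)\tilde\psi_{\ell,i}$, where $\alpha_k\in[0,1]$. Otherwise $\tilde w_{k,i}=\tilde\psi_{k,i}$.

We study the rule analyzed in [1, Sec. V]. When agents $k$ and $\ell$ are paired,

$$a_{k\ell}(i)=1\iff \bar b_k(i)\,\theta_{\ell k}(i)>c_k\chi_k,\tag{2}$$

where

$$\bar b_k(i)=\|(I-\mu R_k)\tilde w_{k,i-1}\|^2_{R_k},\qquad \chi_k=\frac{1-\delta_kr_k}{\delta_k(1-r_k)}>1 .$$

Here $c_k>0$ is the communication cost, and $\delta_k,r_k\in(0,1)$ are the discount and smoothing factors. The score that $k$ keeps for $\ell$ changes only when they are paired:

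$$\theta_{\ell k}(i+1)=\max\{r_k\theta_{\ell k}(i)+(1-r_k)a_{\ell k}(i),\ \varepsilon\}.\tag{3}$$

Initially all estimates are zero and all scores are one. The errors and scores together form a Markov chain, whose value we call the *state*. We do not consider the moving-average approximation of $\bar b_k(i)$ that is also proposed in [1].

### B. A Bound That Holds for All Actions

Let $m_i=\max_k\|\tilde w_{k,i}\|$. The following elementary estimate does not use (2).

**Lemma 1 (Bounded error).** *There is a constant $C$, depending only on $N$ and the data distributions, such that $\limsup_i\mathbb Em_i^2\le C$ for all sufficiently small $\mu$.*

*Proof.* Let $\kappa$ be the minimum of $\mathbb E\min_k(u_ke_k)^2$ over unit vectors $e_1,\dots,e_N$. Each of these expectations is positive, by independence and $R_k>0$. Continuity and compactness then give $\kappa>0$.

For a unit vector $e$,

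$$\|(I-\mu u^{\mathsf T}u)e\|^2\le1-2\mu(ue)^2+\mu^2\|u\|^4 .$$

Thus $\mathbb E\max_k\|(I-\mu u_k^{\mathsf T}u_k)e_k\|^2\le1-\mu\kappa$ for small $\mu$. Convex combinations do not increase the largest norm. Conditioning on the past and applying Minkowski's inequality to (1), we get

$$\|m_i\|_{L^2}\le(1-\mu\kappa/2)\|m_{i-1}\|_{L^2}+\mu\Big(\sum_k\sigma_k^2\operatorname{Tr}R_k\Big)^{1/2}.$$

Iterating proves the claim. ∎

## III. Two-Agent Network Design

### A. Data and Costs

Take $N=2$, pair the agents at every iteration, and let $\alpha_1=\alpha_2=1/2$. Both agents use the same $\delta$ and $r$, and hence the same $\chi$. Fix $0<\varepsilon\le1/4$ and an accuracy parameter $0<\beta\le1/10$. Put

$$S=\varepsilon^{-1/2},\qquad A=\max\{100,S\},\qquad \rho=\beta\sqrt\varepsilon/7 .$$

The construction has two small parameters, $0<\eta\le1$ and $0<t\le1/4$, and we write $\tau=t^2$. We choose $\eta$ first and $t$ next. **Both are then held fixed as $\mu\to0$.** We write $o(1)$ for a quantity that, given $\eta$, can be made uniformly as small as desired by taking $t$ small and then $\mu$ small.

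Agent 1 has

$$u_1=\pm\sqrt\eta\,(\omega t,\,-1),\qquad v_1=\pm\sqrt\eta\,t,$$

where the two signs are fair and $\omega$ is uniform on $\{\beta,2\beta\}$.

Agent 2 has $u_2=\lambda\,(1,\,jt)$ and $v_2=-\xi$. The pair $(\lambda,j)$ equals $(\zeta,-1)$ or $(\zeta/4,16)$ with equal probability, and

$$\zeta=\begin{cases}1&\text{with probability }1/21,\\-1/20&\text{otherwise,}\end{cases}\qquad
\xi=\begin{cases}A&\text{with probability }1/(1+A^2),\\-1/A&\text{otherwise.}\end{cases}$$

All these random choices are independent, and the data have zero mean. We call the event $\{\zeta=1,\ \xi=A\}$ a *spike*, of type $j$. Each type of spike has probability

$$p=\frac1{42(1+A^2)} .$$

Since $\mathbb E\zeta^2=1/20$, we have $R_2=\frac{17}{640}\operatorname{diag}\{1,16\tau\}$. The two directions of $u_1$ are linearly independent, so $R_1>0$. The costs are defined by

$$c_2\chi=\frac{17}{640},\qquad c_1\chi=\eta\tau\rho^2 .\tag{4}$$

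In particular, $c_1\le\beta c_2$.

### B. Error Recursions and Sharing Regions

We represent the error vector $\operatorname{col}\{x,tz\}$ by its coordinates $(x,z)$. Let $X=(x_1,z_1)$ and $Y=(x_2,z_2)$ be the errors of agents 1 and 2. Step (1) adds $\mu G_1$ to $X$ and $\mu G_2$ to $Y$, where

$$G_1=h\,(\omega\tau,-1),\qquad h=\eta(z_1-\omega x_1\pm1),\tag{5}$$

$$G_2=g\,(1,j),\qquad g=\lambda\xi-\lambda^2(x_2+j\tau z_2).\tag{6}$$

Given the state,

$$\mathbb EG_2=-\Big(\tfrac{17}{640}x_2,\ \tfrac{17}{40}\tau z_2\Big).\tag{7}$$

Define the norms

$$n(x,z)=\sqrt{x^2+16\tau^2z^2},\qquad n_\mu(x,z)=n\Big(\big(1-\tfrac{17}{640}\mu\big)x,\ \big(1-\tfrac{17}{40}\tau\mu\big)z\Big).$$

Then $\|\tilde w_2\|_{R_2}^2=c_2\chi\,n(Y)^2$, and (2) becomes

$$\text{agent 2 shares}\iff n_\mu(Y)>\vartheta,\qquad \vartheta=\theta_{12}^{-1/2}\in[1,S].\tag{8}$$

For agent 1, we have $\|\tilde w_1\|_{R_1}^2=\eta\tau q$, where

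$$q=\mathbb E_\omega(z_1-\omega x_1)^2=(z_1-\tfrac32\beta x_1)^2+\tfrac14\beta^2x_1^2 .$$

Its benefit lies between $(1-O(\mu))\eta\tau q$ and $\eta\tau q$. If $n(X)\ge1/2$, then either $|x_1|\ge1/3$, or $|x_1|<1/3$ and $|z_1|\ge1/(12\tau)$. In both cases $q\ge\beta^2/36$. Also $q\le(|x_1|+|z_1|)^2$. By (4), for small $\mu$ and any score,

$$n(X)\ge\tfrac12\ \Rightarrow\ \text{agent 1 shares},\qquad |x_1|+|z_1|\le\rho\ \Rightarrow\ \text{agent 1 is silent}.\tag{9}$$

### C. Agent Interactions at the Threshold

The design works as follows. Suppose both errors are near the ellipse $n=1$, with $x\approx1$, $z\ge10$, and $\tau z$ small. Every update (5) then increases $n$, although it decreases the Euclidean error. Agent 1 therefore keeps the pair from drifting into the ellipse, but it also slowly reduces $z$.

Agent 2 replenishes $z$. A spike carries it across the threshold and is transmitted. The inward steps that balance the spikes on average occur mostly while it is silent, and are erased when it averages with agent 1. The two types of spikes change $z_2$ by about $-\mu A$ and $4\mu A$, so their net effect is positive.

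Two lemmas make this precise. Call a state a *launch state* if

$$X=Y=(x,z),\qquad \tfrac54\le x\le2A,\qquad x+20\le z\le40A,\qquad\theta_{12}\ge1-\mu^2 .\tag{10}$$

**Lemma 2 (Residence time).** *There is $\gamma>0$, depending only on $A$, with the following property. Let $K>0$, and take $\eta$, then $t$, then $\mu$ sufficiently small. From any launch state, with probability at least $1-e^{-\gamma/\mu}$, the bound*

$$\min\{n(X),n(Y)\}\ge1-A\mu$$

*holds in the current state and in the next $\lceil e^{K/\mu}\rceil$ states.*

*Proof.* See Appendix A. ∎

Let $\mathcal B$ be the set of states in which $n(X)\le1-\beta$ and $n(Y)\le1-\beta$.

**Lemma 3 (Entry probability).** *Let $K_0=10\ln(1/p)$, and take $\eta$, then $t$, then $\mu$ sufficiently small. There is an integer $T_0=O(1/\mu)$ such that, from any state in $\mathcal B$, a launch state is reached within $T_0$ iterations with probability at least $e^{-K_0/\mu}$.*

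*Proof.* See Appendix B. ∎

The exponent $K_0$ does not depend on $\eta$ or $t$, while $K$ is arbitrary. We can therefore make leaving much less likely than entering.

## IV. Stability Analysis and Limiting Behavior

### A. Estimation Performance and Cooperation Rate

**Theorem 1 (Non-vanishing error).** *Let $\delta,r\in(0,1)$, $0<\varepsilon\le1/4$, $0<\beta\le1/10$, and $c_2>0$. There is a two-agent network with these parameters, with bounded two-dimensional regressors, bounded noise, weights $\alpha_k=1/2$, and a cost $0<c_1\le\beta c_2$, such that the following statements hold for all sufficiently small $\mu$. The network does not depend on $\mu$.*

*(a) For every target $w^o$,*

$$\underline{\rm av}\ \mathbb E\|\tilde w_{2,i}\|^2_{R_2}\ \ge\ (1-4\beta)\chi c_2 .$$

*(b) For every target $w^o$,*

$$\underline{\rm av}\ \mathrm{Prob}\{a_{12}(i)=1\}\ \ge\ 1-O(\mu).$$

*(c) There are $\gamma>0$ and a nonempty open set of targets, both independent of $\mu$, for which the following holds. With probability at least $1-e^{-\gamma/\mu}$, we have $\|\tilde w_{2,i}\|_{R_2}^2\ge(1-4\beta)\chi c_2$ for all $i\le e^{1/\mu}$.*

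*Proof.* Multiplying the noise and the target by a constant, and the costs by its square, leaves all actions unchanged. We may therefore assume (4). Fix $\eta$ and $t$ so that Lemmas 2 and 3 hold with $K=K_0+2$.

The initial errors both equal $w^o$, and the initial scores equal one. Part (c) follows from Lemma 2 for every target whose coordinates lie in the interior of the region in (10).

*Step 1: The chain rarely visits $\mathcal B$.* Let $T=\lceil e^{K/\mu}\rceil$, and let $\mathcal B_i$ be the event that the state at time $i$ lies in $\mathcal B$. Let $F_i$ be the event that $\mathcal B_i$ occurs and that no $\mathcal B_l$ with $i+T_0\le l\le i+T$ occurs. The two lemmas and the strong Markov property give

$$\mathrm{Prob}(F_i)\ge\tfrac12e^{-K_0/\mu}\,\mathrm{Prob}(\mathcal B_i).$$

Among any $T$ consecutive indices, at most $T_0$ of the events $F_i$ can occur, since the first one excludes all those that come $T_0$ or more steps later. Hence, for small $\mu$,

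$$\overline{\rm av}\ \mathrm{Prob}(\mathcal B_i)\le 2T_0e^{K_0/\mu}/T\le e^{-1/\mu}.\tag{11}$$

The data are bounded. Each adaptation step therefore has $n$-norm at most $s/2$, where $s=C\mu(1+m)$, $m$ is the current largest error norm, and $C$ is a constant. By Lemma 1,

$$\overline{\rm av}\ \mathbb Es=O(\mu),\qquad\overline{\rm av}\ \mathbb Es^2=O(\mu^2).\tag{12}$$

*Step 2: Proof of (a).* Let $\Delta=n(X-Y)$. We always have $\Delta'\le\Delta+s$. If agent 1 shares, then $\Delta'\le\Delta/2+s$.

Let $\mathcal C$ be the event that $n(Y)\le1-2\beta$ and $n(X)>1-\beta$. On $\mathcal C$, we have $\Delta\ge\beta$, and agent 1 shares by (9). Thus

$$\Delta'\le\Delta-\tfrac\beta2\mathbf 1_{\mathcal C}+s .$$

Averaging over time and using (12) gives $\overline{\rm av}\,\mathrm{Prob}(\mathcal C)=O(\mu)$. Together with (11), this yields

$$\overline{\rm av}\ \mathrm{Prob}\{n(Y)\le1-2\beta\}=O(\mu).$$

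Part (a) follows because $(1-2\beta)^2>1-4\beta$.

*Step 3: Proof of (b).* Put

$$f=n(Y)-\max\{n(X),\tfrac12\},\qquad V=(f-\tfrac18)^+ .$$

Suppose first that agent 1 shares. If agent 2 also shares, then $f'\le0$. Otherwise convexity gives $f'\le f/2+s$. In either case,

$$V'\le V+(s-\tfrac1{16})^+\le V+4s^2 .$$

Suppose next that agent 1 is silent. Then $n(X)<1/2$ and $Y'=Y+\mu G_2$. Consequently $V=(n(Y)-5/8)^+$ and $V'\le(n(Y')-5/8)^+$. Inside $\mathcal B$ the errors are bounded, so $V'\le V+O(\mu)$.

Outside $\mathcal B$, silence of agent 1 forces $n(Y)>0.9$, and hence $V'\le n(Y')-5/8+4s^2$. With $\lambda_2=\lambda_{\min}(R_2)$, the expectation given the state satisfies

$$\mathbb E\,n(Y')\le\sqrt{(1-\mu\lambda_2)^2n(Y)^2+s^2}\le n(Y)-\tfrac12\mu\lambda_2+s^2 .$$

Combining the cases,

$$\mathbb E[V'\mid\text{state}]\le V-\tfrac12\mu\lambda_2\mathbf 1\{a_{12}=0\}+O(\mu)\mathbf 1_{\mathcal B}+5s^2 .$$

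We average over time and use $V\ge0$, (11), and (12). The result is $\overline{\rm av}\,\mathrm{Prob}\{a_{12}=0\}=O(\mu)$. ∎

The upper limit of a sequence is at least its lower time average. Part (a) therefore shows that the order of the bound in Lemma 1 cannot be improved for rule (2), even if the constant may depend on the entire network. Part (b) shows that the bound $O(\mu)/c_k$ of [1, Thm. 1] cannot be replaced, in general, by any constant below one. Part (c) shows that, for suitable targets, the effect is present from the first iteration.

Two steps in [1, Sec. V-A] do not apply to this network. Replacing the benefit by its mean removes the correlation between transmissions and spikes. In addition, the convexity step there passes from the norm weighted by $R_k$ to the norm weighted by $R_\ell$, which is not valid for general unequal covariance matrices.

### B. Expected Public Cost

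After subtracting the unavoidable noise variances, the public cost of [1] is

$$J_i=\sum_{k=1}^2\mathbb E\|\tilde w_{k,i-1}\|^2_{R_k}+c_1\mathrm{Prob}\{a_{12}(i)=1\}+c_2\mathrm{Prob}\{a_{21}(i)=1\}.$$

In steady state, this cost is $O(\mu)$ for agents that never share and $c_1+c_2+O(\mu)$ for agents that always share. Both facts are standard, and they also follow from Theorem 2 below.

**Corollary 1 (Worse than both fixed policies).**

*(a) For any $\delta,r\in(0,1)$ and $0<\varepsilon\le1/4$, there is a fixed two-agent network on which $\underline{\rm av}\,J_i$ exceeds the steady-state costs of both fixed policies for all small $\mu$.*

*(b) If the discount factors may differ, this can happen with a common communication cost, and by any prescribed factor.*

*Proof.* For (a), use $\chi>1$ to choose $\beta$ with $(1-4\beta)\chi>1+\beta$. Then apply Theorem 1(a) and $c_1+c_2\le(1+\beta)c_2$.

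For (b), note that (2) depends on $c_k$ and $\delta_k$ only through $c_k\chi_k$. As $\delta_2$ ranges over $(0,1)$, the factor $\chi_2$ ranges over $(1,\infty)$. Give both agents the cost $c=c_1$, and choose $\delta_2$ so that the threshold of agent 2 is unchanged. The error is then at least $(1-4\beta)c/\beta$, while always sharing costs $2c+O(\mu)$. Take $\beta$ small. ∎

### C. Holding the Benefit Values

The construction relies on agent 2 reacting quickly to its own noise. Slowing this reaction restores the desired guarantees.

**Theorem 2 (Held benefits).** *Consider any network of Sec. II. Suppose that all agents recompute $\bar b_k$ only at multiples of $B=\lfloor1/\mu\rfloor$ and use the stored values in (2) in between. Keep (3) unchanged. Then, for small $\mu$,*

$$\limsup_i\mathbb Em_i^2\le C\mu,\qquad\limsup_i\mathrm{Prob}\{a_{k\ell}(i)=1\}\le\frac{C\mu}{c_k\chi_k}\quad(k\ne\ell),$$

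*where $C$ depends only on $N$ and the data distributions. The first bound also holds for agents that always share or never share.*

*Proof.* Consider one block, and let $m$ be the largest error norm at its start. Condition on the past and on the pairings within the block. All actions and scores in the block are then determined, and its data retain their original distribution.

Write (1) as $\tilde\psi_k=(I-\mu R_k)\tilde w_k+\mu s_k$. The term $s_k$ has conditional mean zero and conditional second moment at most $C(1+\|\tilde w_k\|^2)$. Let $\lambda_*=\min_k\lambda_{\min}(R_k)$.

After $l\le B$ steps, each error is the sum of a deterministic vector of norm at most $(1-\mu\lambda_*)^lm$ and $l$ orthogonal noise terms. Each noise term has the form $\mu\sum_k\Phi_ks_k$, with deterministic matrices satisfying $\sum_k\|\Phi_k\|\le1$.

Let $U$ be the largest conditional second moment of an error in the block. The accumulated noise has second moment at most $C\mu^2B(1+U)\le C\mu(1+U)$. Thus $U\le m^2+C\mu(1+U)$, which gives $1+U\le2(1+m^2)$ for small $\mu$.

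We now bound the maximum of the $N$ squared noise norms by their sum and remove the conditioning. The largest error norm $m^{(l)}$ after $l$ steps satisfies

$$\|m^{(l)}\|_{L^2}\le(1-\mu\lambda_*)^l\|m\|_{L^2}+C\sqrt\mu\,(1+\|m\|_{L^2}).$$

Since $(1-\mu\lambda_*)^B\le e^{-\lambda_*/2}$, iteration over blocks proves the first bound. The second follows from Markov's inequality, because sharing requires the stored benefit to exceed $c_k\chi_k$. ∎

## V. Conclusion

For the exact-benefit reputation rule of [1], the worst-case steady-state error of a fixed network is of order one, and the time-averaged cooperation rate can approach one. Holding the benefit values for about $1/\mu$ iterations restores the $O(\mu)$ bounds. Our example uses skewed data and unequal, ill-conditioned covariance matrices, and its constants are not optimized. It does not settle the case of Gaussian data, or the case of equal covariance matrices used in the simulations of [1].

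## Appendix A: Proof of Lemma 2

Write $a=a_{21}$ and define

$$\varphi(x,z)=z-x,\qquad D=\frac{Y-X}\mu,\qquad y_1=\frac{n_\mu(X)-\vartheta}\mu,\qquad y_2=\frac{n_\mu(Y)-\vartheta}\mu .$$

By (8), $a=1$ exactly when $y_2>0$. Whenever agent 1 shares,

$$Y'=\frac{X+Y+\mu(G_1+G_2)}2,\qquad
X'=\begin{cases}Y',&a=1,\\X+\mu G_1,&a=0,\end{cases}\tag{13}$$

and so $D'=(1-a)(D+G_2-G_1)/2$.

We split $D$ according to the source of each contribution:

$$D=P\,(1,-1)+Q\,(1,16)+H .$$

The scalars $P,Q$ and the vector $H$ start at zero, and they return to zero after each step with $a=1$. When $a=0$, they evolve as

$$P'=\frac{P+g\mathbf 1\{j=-1\}}2,\qquad Q'=\frac{Q+g\mathbf 1\{j=16\}}2,\qquad H'=\frac{H-G_1}2 .\tag{14}$$

**Step 1: Invariant conditions.** Let $Z=300A/\eta$. Let $i_*$ be the first time at which $\varphi(X)<10$. We claim that the following conditions hold up to and including time $i_*$, for every realization of the data.

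1. $\theta_{12}\ge1-\mu^2$ and $\|D\|_\infty\le500A$.
2. $0<x_k\le6A$ and $z_k\le Z$ for $k=1,2$.
3. $y_1\ge-A/16$ and $y_2\ge-A/8$.
4. $\|H\|_\infty\le2\eta z_1$. If $a=0$, then also $P\le0$ and $-A/64\le Q\le0$.

They hold in a launch state. Suppose they hold in a state with $\varphi(X)\ge10$. Then $9\le z_k\le Z$, so $\tau z_k=o(1)$. Conditions 2 and 3 give $x_k\ge1-o(1)$. Agent 1 therefore shares, $\theta_{12}$ does not decrease, and $0\le\vartheta-\vartheta'=O(\mu^2)$. From (5) and (6),

$$9\eta\le h\le\eta(z_1+1)\le301A,\qquad|g|\le9A .\tag{15}$$

*Condition 1.* By (15), $\|G_2-G_1\|_\infty\le445A$, so the bound on $D$ persists. Both errors move by $O(\mu)$.

*Condition 2.* Positivity persists, and we need only check states near the upper limits.

If $\max_kx_k\ge5A+1$, then $x_2\ge5A$ and $a=1$. Formula (6) then gives $g\le-1/20$ for every data value. Since $h\omega\tau=o(1)$, (13) shows that $\max_kx_k$ decreases.

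If $\max_kz_k\ge Z-1/2$, then $h\ge290A>16|g|$, and (13) shows that $\max_kz_k$ decreases.

*Condition 3.* Near the current errors, $n_\mu$ has bounded second derivatives, and its gradient is $(1+o(1),\ \tau\,o(1))$. Its derivative along $G_1$ is therefore $h\tau(\omega+o(1))$, which is positive. By convexity, adding $\mu G_1$ increases $n_\mu$. Taylor expansion of (13) gives

$$y_2'=\tfrac12(y_1+y_2+g)+o(1).\tag{16}$$

If $a=1$, then $y_1'=y_2'$. If $a=0$, then

$$0\le y_1'-y_1=o(1).\tag{17}$$

If $x_2>1.05$, then $a=1$ and $y_1'=y_2'>0$. Otherwise $1-o(1)\le x_2\le1.05$. Substituting the data values in (6) and using $A\ge100$, we obtain these ranges.

| | $j=-1$ | $j=16$ |
|---|---|---|
| spike | $A-2\le g\le A$ | $A/4-0.1\le g\le A/4$ |
| no spike | $-A/16+1\le g<0$ | $-A/64\le g<0$ |

The only sign that needs attention occurs when $\lambda$ and $\xi$ are both negative. In that case $g=|\lambda|\big(1/A-|\lambda|(x_2+o(1))\big)$, which is negative because $|\lambda|\ge1/80$.

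In all four cases $g\ge-A/16+1$. Equation (16) gives $y_2'\ge-A/8$. If $a=1$, then $y_2>0$, and (16) improves to $y_1'=y_2'\ge-A/16$. If $a=0$, we use (17). Condition 3 thus persists. Moreover, after a spike,

$$y_2'\ge\tfrac12\big(-\tfrac{3A}{16}+\tfrac A4-0.1\big)+o(1)>0 .$$

Hence *every spike is followed by a transmission from agent 2*.

*Condition 4.* If $a=1$, then $P',Q',H'$ vanish. If $a=0$, then $x_2\le1+o(1)$, so the table applies. By (14) and (15),

$$\|H'\|_\infty\le\eta(3z_1+1)/2\le2\eta z_1' .$$

If also $a'=0$, there was no spike, and (14) and the table preserve the bounds on $P$ and $Q$. This completes the induction.

**Step 2: A function with positive drift.** Define

$$W=\frac{\varphi(X)}\mu+\frac a2\,\varphi(D)-8(1-a)\,y_1^+ .$$

When $a=0$, we have $y_1^+\le|y_1-y_2|\le2\|D\|_\infty$. By Step 1, there is a constant $C_0\ge1$, depending only on $A$, such that up to time $i_*$,

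$$|W-\varphi(X)/\mu|\le C_0,\qquad|W'-W|\le C_0 .\tag{18}$$

Fix $L\ge10$, and consider a state before time $i_*$ with $z_1\le L$. Below, $e$ denotes any nonnegative quantity bounded by an absolute constant times $\eta L$, plus $o(1)$. In particular, $G_1$ and $H'$ have norms at most $e$.

Suppose $a=1$. Then $D'=0$ and $(1-a')(y_1')^+=0$, so $W'-W=\varphi(G_1+G_2)/2$. By (7),

$$\mathbb E[W'-W\mid\text{state}]\ge\tfrac{17}{1280}-e .\tag{19}$$

Suppose $a=0$. Since $\varphi(1,-1)=-2$ and $\varphi(1,16)=15$,

$$W'-W\ge a'\big(\tfrac{15}2Q'-P'\big)+8y_1^+-8(1-a')(y_1')^+-e .$$

There are four cases.

- *No spike and $a'=0$.* By (17), $W'-W\ge-e$.
- *No spike and $a'=1$.* Here $P'\le0$. Expanding $y_2'-y_1'$ and using (17) gives $0<y_2'\le y_1+P'+Q'+e$. Hence $Q'\ge-y_1^+-e$, and again $W'-W\ge-e$.
- *Spike of type $-1$.* Here $a'=1$, $P'\le A/2$, and $Q'\ge-A/128$. Thus $W'-W\ge-0.56A-e$.
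- *Spike of type $16$.* Here $a'=1$, $P'\le0$, and $Q'\ge(15A/64-0.1)/2$. Thus $W'-W\ge0.87A-e$.

Each of the last two cases has probability $p$. Therefore

$$\mathbb E[W'-W\mid\text{state}]\ge0.31Ap-e .\tag{20}$$

Put $d_0=Ap/4$, which is less than $1/100$. For any given $L$, taking $\eta$, then $t$, then $\mu$ small makes the right-hand sides of (19) and (20) at least $d_0$.

**Step 3: The exponential bound.** Choose

$$\gamma=d_0/C_0^2,\qquad L=6A+21+K/\gamma .$$

Neither constant depends on $\eta$ or $t$, so Step 2 can be applied with this $L$. Consider a state before time $i_*$.

If $z_1\le L$, we use (18) and the inequality $\exp(-v)\le1-v+v^2$ for $|v|\le1$. They give

$$\mathbb E[\exp(-\gamma W')\mid\text{state}]\le\exp(-\gamma W)\,(1-\gamma d_0+\gamma^2C_0^2)=\exp(-\gamma W).$$

If $z_1>L$, then $W'\ge(L-6A)/\mu-2C_0$. For small $\mu$, this gives $\exp(-\gamma W')\le\exp(-(20\gamma+K)/\mu)$.

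In a launch state, $W\ge20/\mu$. With $T=\lceil\exp(K/\mu)\rceil$, it follows that

$$\mathbb E\exp(-\gamma W_{\min\{i_*,T\}})\le\exp(-20\gamma/\mu)\big(1+T\exp(-K/\mu)\big)\le3\exp(-20\gamma/\mu).$$

At time $i_*$, we have $W\le10/\mu+C_0$. Markov's inequality yields, for small $\mu$,

$$\mathrm{Prob}\{i_*\le T\}\le3\exp(\gamma C_0-10\gamma/\mu)\le\exp(-\gamma/\mu).$$

On the complementary event, Condition 3 holds through time $T$. Since $n\ge n_\mu$ and $\vartheta\ge1$, the lemma follows. ∎

## Appendix B: Proof of Lemma 3

We lead the chain to a launch state in three phases. Only the second requires an unlikely event.

**Phase 1: Both agents approach the target.** Fix a horizon $T_1/\mu$, where the constant $T_1$ is chosen below. Stop the chain if $n(X)$ or $n(Y)$ exceeds one. Before that time, agent 2 is silent by (8), and the errors are bounded.

The stopped sums of $\mu(G_k-\mathbb E[G_k\mid\text{state}])$ are martingales whose variance at the horizon is $O(\mu)$. By Doob's inequality, both stay within $\mu^{1/3}$ of zero with probability at least $1/2$, for small $\mu$. We work on this event.

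Consider any run of $l$ iterations in which agent $k$ receives nothing. Summation by parts gives, uniformly over such runs,

$$\tilde w_k^{\rm end}=(I-\mu R_k)^l\,\tilde w_k^{\rm start}+O(\mu^{1/3}).\tag{21}$$

The symmetric matrix $(I-\mu R_1)^l$ has the eigenvectors of $R_1$ and has eigenvalues in $[0,1]$. Its diagonal entries therefore lie in $[0,1]$. Its off-diagonal entry has magnitude at most

$$\frac{|(R_1)_{12}|}{(R_1)_{22}-(R_1)_{11}}=\frac{\frac32\beta t}{1-\frac52\beta^2t^2}\le2\beta t .$$

For an error vector with entries $w^{(1)},w^{(2)}$, the norm $n$ is the Euclidean norm of $(w^{(1)},4tw^{(2)})$. In these coordinates, both off-diagonal entries have magnitude at most $\beta/2$. The matrix thus expands $n$ by a factor of at most $1+\beta/2$. By (21), for small $\mu$,

$$n(X)\le(1+\beta/2)(1-\beta)+O(\mu^{1/3})\le1-\beta/2 .$$

The matrix $I-\mu R_2$ does not expand $n$. Between receptions, the excess $(n(Y)-1+\beta/2)^+$ therefore grows by at most $O(\mu^{1/3})$. Each reception reduces the excess to at most half its value, plus $O(\mu)$. The excess remains $O(\mu^{1/3})$, and so the chain is not stopped before the horizon.

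Take $T_1$ large, depending on $\eta$ and $t$ but not on $\mu$. By (21), $|x_1|+|z_1|\le\rho/2$ throughout the second half of the phase. Agent 1 is then silent by (9). Applying (21) to agent 2 and using (3), we find that at the end of the phase

$$|x_k|+|z_k|\le\rho/2\quad(k=1,2),\qquad\theta_{12}=\varepsilon .$$

**Phase 2: A run of spikes.** We require a spike of type 16 at every iteration until agent 2 has shared twice.

Take $\eta\le\rho/80$. Until agent 2 first shares, and while $|x_1|+|z_1|\le\rho$, this sum changes by at most $4\eta\mu$ per iteration. Agent 1 thus stays silent for $10/\mu$ iterations or until it receives an estimate. During that time $\vartheta=S$.

Meanwhile $Y$ moves along $(1,16)$. Before its first transmission, we have $x_2\le S+1\le A+1$ and $16\tau|z_2|\le1$, so (6) gives $g\ge A/8$. Agent 2 therefore crosses its threshold within $9/\mu$ iterations. At that moment the errors $X_0,Y_0$ satisfy

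$$|x_1|+|z_1|\le\rho,\qquad x_2=S+o(1),\qquad|z_2-16x_2|\le8\rho .$$

In the next iteration only agent 2 shares. This moves $X$ to $(X_0+Y_0)/2+O(\mu)$, while the spike increases $n_\mu(Y)$. In the following iteration both agents share, by (8) and (9). Their errors become

$$X=Y=\tfrac14X_0+\tfrac34Y_0+O(\mu).$$

Since $2\le S\le A$ and $\rho\le1/140$, this common point satisfies

$$1.4\le x\le A,\qquad x+22\le z\le13A .$$

The required run of spikes has probability at least $p^{9/\mu+3}$.

**Phase 3: The score recovers.** Allow $\lceil\mu^{-1/2}\rceil$ further iterations with arbitrary data. By induction using (9) and (13), agent 1 shares throughout, $Y-X$ remains $O(\mu)$, and both errors move by $O(\sqrt\mu)$ in total.

By (3), $1-\theta_{12}$ shrinks by a factor $r$ at each step. For small $\mu$, it is below $\mu^2$ before the last iteration of the phase. Both agents share in that iteration, so it ends with $X=Y$, in a launch state.

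The three phases take $O(1/\mu)$ iterations. For small $\mu$, they all succeed with probability at least $\frac12p^{9/\mu+3}\ge e^{-K_0/\mu}$. ∎
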